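# Horn Disjunctive Linear Relations over Mixed Dense and Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Jonsson and Bäckström proved that satisfiability of Horn disjunctive linear relations (Horn DLRs) is polynomial when all variables are real. We extend this to instances in which any of the variables may be required to be integers, provided that a geometric parameter, the *depth*, is bounded. An instance $\Gamma$ of depth $k$, in which $m$ clauses contain disequations, is decided in time $(k+2)^{O(k)}(m+1)^k|\Gamma|^{O(1)}$. Depth zero already covers the original theorem and two known tractable classes for discrete time. With $p$ integer variables and arbitrarily many real ones, we obtain the bound $2^{O(p)}(m+1)^p|\Gamma|^{O(1)}$. Under the Strong Exponential Time Hypothesis, the degrees of these polynomials are optimal up to an additive constant.

## Introduction

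Temporal knowledge often refers to two kinds of time. Physical processes may start and stop at any moment, while departures, sensor readings and controller actions follow a clock. A reasoner for such knowledge needs real and integer variables in the same constraints.

For dense time the picture is well understood. Jonsson and Bäckström (1996), and independently Koubarakis (2001), showed that Horn DLRs can be solved in polynomial time. Both proofs rest on an independence property of disequations, later studied abstractly by Cohen *et al.* (2000). Bodirsky, Jonsson and von Oertzen (2012) proved that the class is maximal: adding to linear programming any semilinear relation that Horn DLRs cannot define gives an NP-hard problem. What can still be relaxed is the assumption of dense time, a question raised by Jonsson and Bäckström themselves.

Over the integers, Horn DLRs are NP-hard. Jonsson and Lööw (2013) identified tractable subclasses, among them the scalable constraints, and Bodirsky *et al.* (2018) solved Horn clauses built from equations and congruences. For conjunctions of inequalities, Lenstra (1983) showed that any fixed number $p$ of integer variables can be handled in polynomial time. Following Kannan (1987) and Reis and Rothvoss (2023), the dependence on $p$ has been reduced to $2^{O(p)}$ (Luo 2026). These algorithms accommodate disjunctions when the *total* number of variables is fixed, since one can enumerate the cells of a hyperplane arrangement (compare Hildebrand & Göß 2024). With unboundedly many real variables there can be exponentially many cells. We know of no earlier polynomial algorithm for Horn DLRs in that setting.

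A small story shows the difficulty. A courier claims to have taken a parcel to an island by ferry, and an auditor collects the following statements.

- Ferries leave only on the hour, and the courier reached the quay at 8.30.
- The ten o'clock sailing was cancelled.
- A crossing takes at least half an hour.
- The nine o'clock boat makes a detour and needs at least two hours.
- The courier was on the island by 10.45.

In dense time the statements are consistent, with a departure at 9.30. On the timetable they are not. Replacing linear programming by integer programming in the known algorithm does not expose the contradiction. The unconditional inequalities allow departures at nine and at ten, and each of these can be avoided separately. Independence has failed.

We prove a substitute for independence. If $m$ disequations can be satisfied separately in a convex set, by points from one residue class modulo $m$, then they can be satisfied together. This yields an algorithm for all mixed Horn DLRs that is polynomial whenever the *depth* of the instance is bounded (Theorem 18). The depth is at most the number of integer variables and can be zero when that number is large. The same lemma gives a sharper bound in terms of the number of integer variables alone (Theorem 19). Two conditional lower bounds (Theorems 20 and 25) show how little room remains.

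The next two sections give definitions and the results that we borrow. We then present the algorithms, compare them with earlier tractable classes, and discuss what is left open.

## Disjunctive Linear Relations in Mixed Time

We first fix the constraint language.

**Definition 1** Let $d$ be an affine function of $x_1,\dots,x_n$ with integer coefficients. The relations $d<0$ and $d\le0$ are *inequalities*, $d=0$ is an *equation*, and $d\ne0$ is a *disequation*. Inequalities and equations are *convex*. A *Horn DLR*, or *clause*, is a disjunction of any number of disequations and at most one convex relation.

**Example 2** With departure time $z$ and arrival time $y$, the ferry story consists of $2z\ge17$, $\;z\ne10$, $\;2y-2z\ge1$, $\;(z\ne9\vee y-z\ge2)$ and $4y\le43$.

**Definition 3** The first $p$ variables are *discrete* and the others are *dense*. Let $\pi:\mathbb R^n\to\mathbb R^p$ be the projection onto the discrete variables. A point $x$ is *mixed* if $\pi(x)\in\mathbb Z^p$. For a finite set $\Gamma$ of clauses, $S(\Gamma)\subseteq\mathbb R^n$ is its set of real solutions. The problem MixedHornDLRSat asks whether $S(\Gamma)$ contains a mixed point.

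We write $|\Gamma|\ge n$ for the length of the input in bits, and $m$ for the number of clauses that contain a disequation. The problem of Jonsson and Bäckström is the case $p=0$. A *discrete form* is a rational linear function of the discrete variables.

**Definition 4** A *chain* of length $k$ for $\Gamma$ consists of a point $x\in S(\Gamma)$ and discrete forms $c_1,\dots,c_k$ such that each $c_i$ is bounded but not constant on $S_{i-1}$, where
$$S_i=\{x'\in S(\Gamma)\mid c_j(x')=c_j(x)\text{ for all }j\le i\}.$$
The *depth* of $\Gamma$ is the greatest length of a chain, or $0$ if $S(\Gamma)=\emptyset$.

Thus the depth counts how many times in succession a bounded discrete quantity can be fixed. It depends only on $S(\Gamma)$ and $p$. The forms in a chain are linearly independent, so the depth is at most $p$.

**Example 5** Let all variables be discrete. The constraints $x_1<x_2<\dots<x_p$ have depth $0$. The constraints $0\le x_1\le1$, $\;x_2\ge0$, $\;(x_1\ne0\vee x_2\le5)$ have depth $2$, since $x_2$ becomes bounded once $x_1$ is fixed to $0$.

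## Linear Programming and Lattices

For a set $B$ of convex relations, let $C(B)$ be the cone obtained by deleting the constant terms and making all inequalities weak. Suppose $S(B)\neq\emptyset$. Its closure is the polyhedron obtained by making the inequalities weak. This polyhedron has the same relative interior as $S(B)$ and is the sum of a polytope and $C(B)$. Hence a linear function is bounded on $S(B)$ exactly when it vanishes on $C(B)$. We write $\operatorname{aff}P$ for the affine hull of $P$, and $\operatorname{dir}P$ for the linear space parallel to it.

**Fact 6** (see Schrijver 1986) The following can be done in polynomial time.

1. Decide whether $S(B)$ is empty, and compute $\operatorname{aff}S(B)$ and the span of $C(B)$.
2. Optimize a bounded rational linear function over the closure of $S(B)$, returning a point whose size is polynomial in the size of $B$ alone.
3. Find an integer point in a rational affine space, or report that there is none.
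4. Given rational subspaces $V\subseteq D\subseteq\mathbb R^p$, find a basis of the lattice $D\cap\mathbb Z^p$ that extends a basis of $V\cap\mathbb Z^p$.

**Theorem 7** Let $e_1,\dots,e_a$ be a rational basis of $\mathbb R^a$. Let $\|\cdot\|$ be the Euclidean norm for which this basis is orthonormal, with dual norm $\|h\|_*=(\sum_i(h\cdot e_i)^2)^{1/2}$. Let $\lambda$ be the minimum of $\|h\|_*$ over nonzero $h\in\mathbb Z^a$.

1. (Kannan 1987) A minimizing $h$ can be found in time $a^{O(a)}$ times a polynomial in the input size.
2. (Banaszczyk 1993) $\mathbb Z^a$ contains $a$ linearly independent vectors $b$ with $\|b\|\le a/\lambda$.

**Theorem 8** (Frank & Tardos 1987) Given $w\in\mathbb Q^r$ and a positive integer $N$ in binary, one can find in polynomial time a vector $\bar w\in\mathbb Z^r$ with $\|\bar w\|_\infty\le2^{4r^3}N^{r(r+2)}$ such that $w\cdot b$ and $\bar w\cdot b$ have the same sign ($-$, $0$ or $+$) for all $b\in\mathbb Z^r$ with $\|b\|_1\le N-1$.

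The last result is used only in Theorem 19.

**Theorem 9** (Luo 2026) Feasibility of a system of weak rational inequalities with $p$ integer variables and any number of real variables can be decided deterministically in time $2^{O(p)}$ times a polynomial in the input size.

## Satisfiability of Mixed Horn DLRs

Our main algorithm appears in Figure 1. Its first ingredient is the algorithm of Jonsson and Bäckström, which we state relative to a set $\Omega\subseteq\mathbb R^n$.

The procedure PROP$(\Gamma,\Omega)$ starts with $B=\emptyset$ and repeats the following step. It fails if $S(B)\cap\Omega$ is empty. Otherwise it looks for an unmarked clause all of whose disequations, if any, are false throughout $S(B)\cap\Omega$. If there is no such clause, it returns $B$. If the clause has no convex relation, it fails. Otherwise it marks the clause and adds its convex relation to $B$. Note that a returned set $B$ contains every clause that has no disequation.

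**Lemma 10** If PROP$(\Gamma,\Omega)$ fails, then $S(\Gamma)\cap\Omega=\emptyset$. If it returns $B$, then $S(B)\cap\Omega\neq\emptyset$ and the following hold.

1. $S(\Gamma)\cap\Omega\subseteq S(B)$.
2. There are affine functions $d_1,\dots,d_l$ with $l\le m$, none identically zero on $S(B)\cap\Omega$, such that every point of $S(B)$ at which they are all nonzero lies in $S(\Gamma)$.
3. If $\Omega=\mathbb R^n$, then $S(\Gamma)$ is dense in $S(B)$ and contains a nonempty relatively open subset of $\operatorname{aff}S(B)$.

These statements also hold for clauses with real coefficients. For integer coefficients and $\Omega=\mathbb R^n$, the procedure is polynomial.

**Proof:** Statement 1 is an invariant, since a solution that falsifies all disequations of a clause satisfies its convex relation. This also justifies both kinds of failure. For statement 2, take from each unmarked clause a disequation $d_i\ne0$ that holds somewhere on $S(B)\cap\Omega$. The marked clauses hold on all of $S(B)$. For statement 3, remove the zeros of the $d_i$ from the relative interior of $S(B)$. They lie in finitely many proper affine subspaces of $\operatorname{aff}S(B)$, so what remains is relatively open and dense.

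A disequation $d\ne0$ is false throughout $S(B)\cap\Omega$ exactly when $S(B\cup\{d<0\})$ and $S(B\cup\{-d<0\})$ both miss $\Omega$. The procedure therefore consists of polynomially many emptiness tests, and Fact 6 applies when $\Omega=\mathbb R^n$. $\square$

We now give the substitute for independence. Call $X\subseteq\mathbb R^n$ *$q$-aligned* if $\pi(X)\subseteq r+q\mathbb Z^p$ for some $r\in\mathbb Z^p$. The greedy choice in the proof is a nonnegative version of one used for hyperplane avoidance by Dakhno *et al.* (2024).

**Lemma 11** Let $X$ be nonempty and $q$-aligned, where $q\ge\max(l,1)$. Let $d_1,\dots,d_l$ be affine functions, none identically zero on $X$. Then the convex hull of $X$ contains a mixed point at which all $d_i$ are nonzero.

**Proof:** Choose $x^0\in X$, and choose $x^i\in X$ with $d_i(x^i)\ne0$. Put
$$x(\mu)=x^0+\frac1q\sum_{j=1}^l\mu_j(x^j-x^0).$$
The affine function $f_i(\mu)=d_i(x(\mu))$ is not identically zero, because $x^i$ is a value of $x(\mu)$. Hence a constant $f_i$ never vanishes. Assign each nonconstant $f_i$ to the last variable $\mu_j$ on which it depends, and let $l_j$ be the number of functions assigned to $\mu_j$.

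Choose $\mu_1,\mu_2,\dots$ in order. Each function assigned to $\mu_j$ forbids one value, so some $\mu_j\in\{0,\dots,l_j\}$ is allowed. Since $\sum_j\mu_j\le l\le q$, the point $x(\mu)$ is a convex combination of points of $X$. It is mixed because $\pi(x^j-x^0)\in q\mathbb Z^p$. $\square$

To apply the lemma we need an aligned set that spans $S(B)$. The next lemma shows that only the bounded directions matter for this. Separating bounded from unbounded directions is a known device for conjunctive systems (see Bromberger 2018).

**Lemma 12** Let $P=S(B)$ be nonempty, and suppose that $\pi(\operatorname{aff}P)$ contains an integer point. In polynomial time one can compute a set $J$ of discrete variables and a rational affine map $\zeta:\mathbb R^n\to\mathbb R^a$, depending only on the variables in $J$, with these properties.

1. Every nonzero linear form in the variables $J$ is nonconstant on $P$.
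2. $\zeta(P)$ is bounded and $\zeta(\operatorname{aff}P)=\mathbb R^a$.
3. $\zeta$ maps the mixed points of $P$ into $\mathbb Z^a$.
4. Let $q\geq 1$ be an integer. If $a=0$, or if the interior of $\zeta(P)$ contains $a+1$ affinely independent points of $q\mathbb Z^a$, then $P$ has a $q$-aligned subset $X$ with $\operatorname{aff}X=\operatorname{aff}P$.

**Proof:** Let $A=\pi(\operatorname{aff}P)$ and $z^0\in A\cap\mathbb Z^p$. Let $V\subseteq\operatorname{dir}A$ be the span of $\pi(C(B))$. Compute a basis $g_1,\dots,g_r$ of $\operatorname{dir}A\cap\mathbb Z^p$ such that $g_{a+1},\dots,g_r$ is a basis of $V\cap\mathbb Z^p$. Each $x\in\operatorname{aff}P$ has a unique representation
$$\pi(x)=z^0+\sum_{i=1}^r t_ig_i .$$
Choose a set $J$ of $r$ coordinates onto which $A$ projects bijectively. Express $(t_1,\dots,t_a)$ as an affine function of these coordinates and call it $\zeta$. Properties 1 and 3 and the surjectivity in property 2 are immediate. The linear part of $\zeta$ vanishes on $C(B)$, so $\zeta(P)$ is bounded.

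For property 4, let $X=\{x\in P\mid\pi(x)\in z^0+q\mathbb Z^p\}$, and let $y_1,\dots,y_s$ be integer generators of $C(B)$. Consider $u\in q\mathbb Z^a$ in the interior of $\zeta(P)$. (For $a=0$, take the only point of $\mathbb R^0$.) An affine map sends the relative interior of a convex set onto that of its image. Hence $u=\zeta(x)$ for some $x$ in the relative interior of $P$, and
$$\pi(x)=z^0+\sum_{i\le a}u_ig_i+\sum_j\alpha_j\pi(y_j)$$
for some reals $\alpha_j$. Choose $\beta_j\ge0$ with $\alpha_j+\beta_j\in q\mathbb Z$. The point $x_u=x+\sum_j\beta_jy_j$ is still in the relative interior of $P$. It belongs to $X$, and $\zeta(x_u)=u$. By hypothesis, then, the linear part of $\zeta$ maps $\operatorname{dir}X$ onto $\mathbb R^a$.

Fix one such $x_u$. Since $x_u+qy_j\in X$, every $y_j$ lies in $\operatorname{dir}X$. If $w\in\operatorname{dir}P$ and $\pi(w)=0$, then $x_u+\varepsilon w\in X$ for small $\varepsilon$, so $w\in\operatorname{dir}X$. Vectors of these two kinds span $\{w\in\operatorname{dir}P\mid\pi(w)\in V\}$, which is the kernel of the linear part of $\zeta$ on $\operatorname{dir}P$. So $\operatorname{dir}X$ contains the kernel and has full image, and it equals $\operatorname{dir}P$. $\square$

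The next step follows Lenstra (1983): a convex body is either roomy or thin in some integer direction. The basis in the proof is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008).

**Lemma 13** In the setting of Lemma 12, let $a,q\ge1$. In time $a^{O(a)}$ times a polynomial, one can either

- establish the hypothesis of property 4, in which case we call $P$ *wide*, or
- find a nonzero $h\in\mathbb Z^a$ and a range $T$ of at most $9a^4q$ consecutive integers such that $h\cdot\zeta(x)\in T$ for every mixed $x\in P$.

**Proof:** Let $Q$ be the image under $\zeta$ of the closure of $P$. It is a full-dimensional polytope with the same interior as $\zeta(P)$. By Fact 6 we can optimize over $Q-Q$, obtaining vectors whose size is polynomial in the size of $B$.

Build a basis $e_1,\dots,e_a\in Q-Q$ by letting $e_i$ maximize a nonzero linear function that vanishes on $e_1,\dots,e_{i-1}$. Then, as long as the $i$-th coordinate in the current basis has maximum greater than $2$ on $Q-Q$ for some $i$, replace $e_i$ by a maximizer. Each exchange more than doubles $|\det(e_1,\dots,e_a)|$. This determinant is always a nonzero rational of polynomial size, so there are polynomially many exchanges.

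Use the norms of Theorem 7 for the final basis. As $Q-Q$ is symmetric, all coordinates of its points lie in $[-2,2]$. Thus $Q$ has diameter at most $2\sqrt a$. Choose $v_i$ with $v_i,\,v_i+e_i\in Q$. Then $Q$ contains $\frac1a\sum_i(v_i+s_ie_i)$ for all $s\in[0,1]^a$. These points form a cube of side $1/a$, so $Q$ contains an open ball of radius $1/(2a)$. Let $o$ be its centre.

Compute $h$ and $\lambda$ by Theorem 7. Suppose $\lambda>4a^3q$, and take independent $b_1,\dots,b_a\in\mathbb Z^a$ of norm at most $a/\lambda$. Rounding the coordinates of $o$ in the basis $qb_1,\dots,qb_a$ gives $u\in q\mathbb Z^a$ with $\|u-o\|\le qa^2/(2\lambda)$. The affinely independent points $u,u+qb_1,\dots,u+qb_a$ lie within distance
$$\frac{qa^2}{2\lambda}+\frac{qa}{\lambda}\le\frac{3qa^2}{2\lambda}<\frac1{2a}$$
of $o$. So $P$ is wide.

If $\lambda\le4a^3q$, the values of $h$ on $Q$ form an interval of length at most $2\sqrt a\,\lambda\le8a^4q$. Compute its ends by linear programming and let $T$ consist of its integers. Property 3 completes the proof. $\square$

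Branching on $h\cdot\zeta$ introduces new equations, whose sizes must not grow from level to level. We control them with Theorem 8, as Frank and Tardos did for integer programming. This requires a standard bound on solutions. Let $H\ge1$ bound the absolute values of all coefficients and constants in $\Gamma$, and put
$$\Delta=((n+2)H)^{n+2},\qquad R=n(n+2)\Delta .$$

**Lemma 14** For every set $B$ of convex relations occurring in $\Gamma$, the cone $C(B)$ is generated by integer vectors of $\ell_1$-norm at most $R$. If $\Gamma$ has a mixed solution, then it has one with $\|\pi(x)\|_1\le R$.

**Proof:** Consider a nonempty polyhedron in at most $n+1$ variables, with integer data bounded by $H$. By Cramer's rule it is the sum of a polytope and a cone with integer generators, where the points of the polytope and the generators have entries of absolute value at most $\Delta$ (Schrijver 1986, proof of Theorem 17.1). This gives the first claim.

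Given a mixed solution $x$, select a true relation from every clause. Replace each selected disequation by the strict inequality that $x$ satisfies. Now replace each $d<0$ by $d+\varepsilon\le0$, where $\varepsilon$ is one new variable with $0\le\varepsilon\le1$. The resulting polyhedron contains $(x,\varepsilon)$ for some $\varepsilon>0$.

By Carathéodory's theorem, $(x,\varepsilon)=v+\sum_j\alpha_jy_j$ with $v$ in the polytope, at most $n+1$ generators $y_j$, and $\alpha_j\ge0$. The generators have last coordinate $0$, since $\varepsilon$ is bounded. Subtracting $\sum_j\lfloor\alpha_j\rfloor y_j$ therefore preserves $\varepsilon$, integrality and membership in the polyhedron. This gives a mixed solution with entries of absolute value at most $(n+2)\Delta$. $\square$

In Figure 1 the numbers $q=\max(m,1)$ and $R$ are computed once, from the original input $\Gamma_0$. Recursive calls add only convex relations, so $m$ never changes.

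```
1  algorithm MIX(Γ)
2  B ← PROP(Γ, ℝⁿ); if this fails then reject
3  if π(aff S(B)) has no integer point then reject
4  compute a and ζ by Lemma 12; if a = 0 then accept
5  apply Lemma 13; if S(B) is reported wide then accept
6  for each t ∈ T do
7      write h·ζ(x) − t as w·(π(x),1)
8      compute w̄ from w by Theorem 8, with N = R + 2
9      let η be the equation w̄·(π(x),1) = 0
10     if MIX(Γ ∪ B ∪ {η}) accepts then accept
11 reject
```

Figure 1: Deciding whether a set of Horn DLRs has a mixed solution.

**Lemma 15** In every call MIX$(\Gamma)$ that reaches line 4, $a$ is at most the depth of $\Gamma$. Every set passed on in line 10 has smaller depth than $\Gamma$.

**Proof:** Let $P=S(B)$, and take $x$ in the relatively open set given by Lemma 10. The linear parts of $\zeta_1,\dots,\zeta_a$ are discrete forms bounded on $S(\Gamma)$. Since $\zeta(\operatorname{aff}P)=\mathbb R^a$, each of them can be varied near $x$ while the others stay fixed. They therefore form a chain of length $a$.

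For the second claim we maintain an invariant: in every call, $C(B)=C(B_0)$ for some set $B_0$ of convex relations occurring in $\Gamma_0$. This is clear in the first call. Assume it for the current call, and let $c$ be the linear part of $\eta$.

The linear part of $h\cdot\zeta$ is bounded on $P$, so it vanishes on the generators $y$ of $C(B)$ given by Lemma 14. Theorem 8, applied to the vectors $(\pi(y),0)$, shows that $c$ also vanishes on them. Hence $c$ is bounded on $P$ and $C(B\cup\{\eta\})=C(B)$. Any set returned by PROP in the recursive call consists of $B$, $\eta$ and further relations occurring in $\Gamma_0$. So the invariant is preserved.

Theorem 8, applied to the unit vectors, shows that $c$ involves the same variables as $h\cdot\zeta$. These form a subset of $J$, which is nonempty because $h\ne0$ and $\zeta$ is onto. Thus $c$ is nonconstant on $P$, and by density also on $S(\Gamma)$. In particular, $\Gamma$ has depth at least $1$. Finally, $S(\Gamma\cup B\cup\{\eta\})$ is the intersection of $S(\Gamma)$ with a level set of $c$. Putting $c$ in front of any chain for the new set gives a longer chain for $\Gamma$. $\square$

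So MIX terminates, and we turn to its correctness.

**Lemma 16** If MIX$(\Gamma_0)$ accepts, then $\Gamma_0$ has a mixed solution.

**Proof:** Some call MIX$(\Gamma)$ with $\Gamma\supseteq\Gamma_0$ accepts in line 4 or 5. By Lemma 12, $S(B)$ has a $q$-aligned subset $X$ with the same affine hull. None of the functions $d_i$ from Lemma 10 vanishes identically on this hull, so none vanishes identically on $X$. Since $S(B)$ is convex, Lemma 11 gives a mixed point of $S(B)$ at which they are all nonzero. By Lemma 10 this point satisfies $\Gamma$. $\square$

**Lemma 17** If $\Gamma_0$ has a mixed solution, then MIX$(\Gamma_0)$ accepts.

**Proof:** By Lemma 14 there is a mixed solution $x$ with $\|\pi(x)\|_1\le R$. We show by induction on the depth that every call with $x\in S(\Gamma)$ accepts. By Lemma 10, PROP succeeds and $x\in S(B)$, so lines 2 and 3 do not reject.

If the call reaches line 6, then $t=h\cdot\zeta(x)$ belongs to $T$. For this $t$ we have $w\cdot(\pi(x),1)=0$. Since $\|(\pi(x),1)\|_1\le N-1$, the point $x$ satisfies $\eta$. Unless an earlier iteration has already accepted, the recursive call for $t$ accepts by Lemma 15 and the induction hypothesis. $\square$

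**Theorem 18** MixedHornDLRSat can be decided deterministically in time
$$(k+2)^{O(k)}\,(m+1)^k\,|\Gamma|^{O(1)},$$
where $k$ is the depth of $\Gamma$. The hidden constants are absolute, and the algorithm need not be given $k$.

**Proof:** MIX is correct by Lemmata 16 and 17. If $k=0$, it makes no recursive call and does not reach line 5. Otherwise, by Lemma 15, the recursion tree has height at most $k$, and $a\le k$ throughout. It therefore has at most $(k+1)(9k^4q)^k$ nodes.

The argument of any call consists of the input, some of its convex relations, and at most $p$ equations $\eta$. By Theorem 8, the coefficients of these equations have $O(n^3+n^2\log R)$ bits, whatever the level of the call. Hence all arguments have size $|\Gamma|^{O(1)}$. Charging each loop iteration to the call it creates, each node costs $(k+2)^{O(k)}|\Gamma|^{O(1)}$. $\square$

When the number of discrete variables is itself small, Lemma 11 gives a simpler and faster method. Guessing residues was used for a different purpose, turning approximate integer programming into exact, by Dadush, Eisenbrand and Rothvoss (2023).

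**Theorem 19** An instance with $p$ discrete variables can be decided by $\max(m,1)^p|\Gamma|^{O(1)}$ feasibility tests for mixed-integer linear programs, each with $p$ integer variables and of polynomial size. Consequently it can be decided deterministically in time $2^{O(p)}(m+1)^p|\Gamma|^{O(1)}$.

**Proof:** Let $q=\max(m,1)$. For each $r\in\{0,\dots,q-1\}^p$, run PROP$(\Gamma,\Omega_r)$ with $\Omega_r=\pi^{-1}(r+q\mathbb Z^p)$. Accept if some run succeeds. A mixed solution lies in some $\Omega_r$, and that run cannot fail. Conversely, suppose a run returns $B$. Then $S(B)\cap\Omega_r$ is nonempty and $q$-aligned, so Lemmata 10 and 11 give a mixed solution. (It may lie outside $\Omega_r$.)

After the substitution $\pi(x)=r+qz$, each emptiness test is a mixed-integer program with $p$ integer variables, except that some inequalities are strict. We claim that each $d<0$ may be replaced by $d+1/\Delta\le0$. Fix the discrete coordinates of a feasible point. Maximize $\varepsilon\le1$ over the dense variables, with $d+\varepsilon\le0$ in place of each $d<0$. This linear program has integer data and at most $n+1$ columns, and its matrix entries are bounded by $H$. By Cramer's rule its positive optimum has denominator at most $\Delta$, and so is at least $1/\Delta$. This proves the claim, and Theorem 9 gives the running time. $\square$

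For conjunctions of inequalities, the degree of the polynomial does not depend on $p$. We end the section by showing that Horn clauses very likely behave differently. The Strong Exponential Time Hypothesis (SETH; Impagliazzo & Paturi 2001) states that for every $\delta>0$ there is a clause width for which CNF satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. We use the familiar division of the variables into blocks (compare Pătraşcu & Williams 2010).

**Theorem 20** Assume SETH, and let $k\ge2$ and $\varepsilon>0$. Instances with $k$ discrete variables, and hence instances of depth at most $k$, cannot be decided in time $O(|\Gamma|^{k-\varepsilon})$.

**Proof:** Take a CNF formula of fixed width on $\nu=ks$ variables, padding if necessary, and divide the variables into $k$ blocks of size $s$. Introduce a dense variable $y_j$ with $0\le y_j\le1$ for each of them. Write each propositional clause as an inequality saying that its literals, $y_j$ or $1-y_j$, sum to at least $1$.

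For block $i$ introduce a discrete variable $z_i$ with $0\le z_i\le2^s-1$. Read each integer $v$ in this range as an assignment $(v_j)$ to the block, and add the clause
$$z_i\ne v\ \vee\ \sum_{j:\,v_j=0}y_j+\sum_{j:\,v_j=1}(1-y_j)\le0 .$$
In a mixed solution these clauses force each block to equal the assignment named by $z_i$. So mixed solutions correspond to satisfying assignments. The instance has size $2^{\nu/k}\nu^{O(1)}$ and can be built within that time. The supposed algorithm would decide it in time $2^{(1-\varepsilon/k)\nu}\nu^{O(1)}$. This holds for every fixed width, contradicting SETH. $\square$

In particular, under SETH no algorithm runs in time $f(k)(m+1)^{(1-\varepsilon)k}|\Gamma|^{O(1)}$, for any function $f$ and any $\varepsilon>0$.

## Comparison

We now relate depth to earlier tractable classes, and to parameters that can be read off an instance.

**Definition 21** (after Jonsson & Lööw 2013) A set of clauses is *scalable* if its solution set is closed under multiplication by every real number $\alpha\ge1$.

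ORD-Horn constraints (Nebel & Bürckert 1995) are scalable. So are minimum durations and comparisons between durations.

**Definition 22** (Bodirsky *et al.* 2018) A *Diophantine Horn clause* is a disjunction, over integer variables, of disequations and at most one equation or congruence.

A congruence $d\equiv0\pmod b$ can be written as $d=bz$ with a fresh discrete variable $z$. Such clauses are thus Horn DLRs without inequalities.

**Definition 23** A *pattern* is a finite graph $G$ with two sets $I$ and $O$ of vertices. Its *coupling number* is the least size of a vertex set meeting every path from $I$ to $O$, one-vertex paths included. A set $\Gamma$ *fits* the pattern if:

- its variables are the vertices, and its discrete variables are those in $I$;
- its inequalities mention only variables in $O$; and
- any two variables that occur in a common equation are adjacent.

Disequations are unrestricted. The coupling number measures how many variables are needed to separate integrality from order, and it is computable by a minimum cut.

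**Theorem 24** Let $\Gamma$ be a set of Horn DLRs.

1. If $\Gamma$ is scalable, its depth is $0$.
2. Its depth is at most the rank of the linear parts of its inequalities.
3. Its depth is at most the coupling number of any pattern that it fits.

**Proof:** A linear form that is bounded on a scalable set is zero there. This proves statement 1.

For statement 2, let $\tau:\mathbb R^n\to\mathbb R^s$ list a basis of the linear parts of the inequalities. For statement 3, let $\tau$ be the projection onto a minimum separating set $K$, with $s=|K|$. Take a chain $x,c_1,\dots,c_k$ with sets $S_0\supseteq\dots\supseteq S_k$. It suffices to show that the affine dimension of $\tau(S_i)$ decreases at every step.

Fix $i$. Apply Lemma 10, with $\Omega=\mathbb R^n$, to $\Gamma$ together with the equations $c_j=c_j(x)$ for $j<i$. We obtain $B$ such that $S_{i-1}$ is dense in $P=S(B)$. Let $w\in\operatorname{dir}P$ satisfy $\tau(w)=0$. We construct a vector $v$ with $\pi(v)=\pi(w)$ on which the linear part of every relation in $B$ vanishes. The linear parts of the equations in $B$ already vanish on $w$, so for statement 2 we take $v=w$.

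For statement 3, let $W$ be the set of vertices reachable from $I\setminus K$ in $G-K$. Let $v$ agree with $w$ on $W$ and be zero elsewhere. Since $w$ is zero on $K$, the two vectors agree on $W\cup K\supseteq I$. No inequality mentions a variable of $W$. An equation in $B$ either mentions no variable of $W$ or mentions only variables of $W\cup K$. So $v$ is as required.

Now $P$ is invariant under translation along $v$, and $c_i$ is bounded on $P$. Therefore $c_i(w)=c_i(v)=0$. It follows that $c_i=\varphi\circ\tau$ on $P$ for some affine function $\varphi$. This function is nonconstant on $\tau(S_{i-1})$ and constant on its nonempty subset $\tau(S_i)$, so the dimension decreases. $\square$

The case $k=0$ of Theorem 18 thus contains the theorem of Jonsson and Bäckström, the tractability of scalable Horn DLRs over the integers, and that of Diophantine Horn clauses. Larger values of $k$ give more. For example, Diophantine Horn clauses stay tractable when arbitrarily many conditional inequalities on a fixed number of linear forms are added.

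For restrictions given by patterns, Theorem 18 finds every tractable case under a standard assumption. The form of this statement is modelled on Grohe (2007).

**Theorem 25** Assume FPT $\ne$ W[1], and let $\mathcal G$ be a recursively enumerable class of patterns. MixedHornDLRSat is polynomial on the instances that fit a pattern in $\mathcal G$ if and only if the coupling numbers in $\mathcal G$ are bounded.

**Proof:** *if:* Combine Theorems 18 and 24.

*only-if:* Suppose the coupling numbers are unbounded. We reduce from the W[1]-complete problem of deciding whether a graph $F$ on $\{1,\dots,\nu\}$ has a clique of size $k$ (Downey & Fellows 1995). Enumerate $\mathcal G$ until a pattern with coupling number at least $k$ appears. The time this takes depends only on $k$. By Menger's theorem, the pattern has $k$ disjoint paths from vertices $z_i\in I$ to vertices $y_i\in O$.

Equate consecutive variables along each path, and require $1\le y_i\le\nu$. For all $i<j$ and all pairs $(u,v)$ of equal or nonadjacent vertices of $F$, add the clause $z_i\ne u\vee z_j\ne v$. This instance fits the pattern, and it has a mixed solution exactly when $F$ has a clique of size $k$. A polynomial algorithm would therefore solve the clique problem in time $f(k)\nu^{O(1)}$ for a computable $f$. $\square$

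## Discussion

Our results enlarge the set of instances that can be solved in polynomial time. They do not speed up the purely dense case, where MIX is essentially the algorithm of Jonsson and Bäckström. Some restriction on discrete time is unavoidable unless P = NP.

The factor $(m+1)^p$ in Theorem 19 is the price of insisting on the given clock. Suppose PROP is run just once, with $\Omega$ the set of all mixed points. This takes time $2^{O(p)}|\Gamma|^{O(1)}$. Failure shows that there is no mixed solution. On success, Lemma 11 applies after the discrete coordinates are multiplied by $q=\max(m,1)$. It gives a solution whose discrete coordinates are multiples of $1/q$, which is enough whenever the sampling rate can be raised by that factor.

Two questions remain open. We do not know whether the factor $(k+2)^{O(k)}$ in Theorem 18 can be lowered to $2^{O(k)}$. Also, the instances in Theorem 20 have only $(m/p)^p$ candidate assignments to their discrete variables. This leaves room for a bound of $2^{O(p)}(1+m/p)^p|\Gamma|^{O(1)}$, which would be an improvement when $p$ grows with $m$.

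## Conclusion

The tractability of Horn DLRs extends from dense time to mixed dense and discrete time of bounded depth, and in particular to any fixed number of discrete variables. Under SETH, the degree of the resulting polynomial is optimal up to an additive constant. Unless FPT = W[1], bounded coupling number is exactly the condition for tractability on recursively enumerable classes of patterns.

## References

Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1):97–114.

Banaszczyk, W. 1993. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* 296:625–635.

Bodirsky, M.; Jonsson, P.; and von Oertzen, T. 2012. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science* 8(4).

Bodirsky, M.; Martin, B.; Mamino, M.; and Mottet, A. 2018. The complexity of disjunctive linear Diophantine constraints. In *Proc. MFCS 2018*. arXiv:1807.00985.

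Bromberger, M. 2018. A reduction from unbounded linear mixed arithmetic problems into bounded problems. In *Proc. IJCAR 2018*. arXiv:1804.07703.

Cohen, D.; Jeavons, P.; Jonsson, P.; and Koubarakis, M. 2000. Building tractable disjunctive constraints. *Journal of the ACM* 47(5):826–853.

Dadush, D.; Eisenbrand, F.; and Rothvoss, T. 2023. From approximate to exact integer programming. In *Proc. IPCO 2023*.

Dakhno, G.; Gribanov, D.; Kasianov, N.; Kats, A.; Kupavskii, A.; Kuz'min, N.; and Moiseev, S. 2024. Polynomial and hyperplane avoidance over the integers with applications to integer-point counting. arXiv:2411.07030.

Downey, R. G., and Fellows, M. R. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141:109–131.

Frank, A., and Tardos, É. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7(1):49–65.

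Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM* 54(1).

Hildebrand, R., and Göß, A. 2024. Complexity of integer programming in reverse convex sets via boundary hyperplane cover. arXiv:2409.05308.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62(2):367–375.

Jonsson, P., and Bäckström, C. 1996. A linear-programming approach to temporal reasoning. In *Proc. AAAI-96*.

Jonsson, P., and Lööw, T. 2013. Computational complexity of linear constraints over the integers. *Artificial Intelligence* 195:44–62. Earlier version: Discrete-time temporal reasoning with Horn DLRs, *Proc. IJCAI 2011*.

Kannan, R. 1987. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research* 12(3):415–440.

Koubarakis, M. 2001. Tractable disjunctions of linear constraints: Basic results and applications to temporal reasoning. *Theoretical Computer Science* 266:311–339. Earlier version in *Proc. CP-96*.

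Lenstra, H. W. 1983. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8(4):538–548.

Luo, J. 2026. Integer programming in deterministic singly exponential time. arXiv:2612.22721.

Nebel, B., and Bürckert, H.-J. 1995. Reasoning about temporal relations: A maximal tractable subclass of Allen's interval algebra. *Journal of the ACM* 42(1):43–66.

Pătraşcu, M., and Williams, R. 2010. On the possibility of faster SAT algorithms. In *Proc. SODA 2010*.

Reis, V., and Rothvoss, T. 2023. The subspace flatness conjecture and faster integer programming. In *Proc. FOCS 2023*.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.
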